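# THE DEGREE, GENUS AND EQUATIONS OF AFFINE AND PROJECTIVE SCALING TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayer and Lagarias proved that Legendre transform coordinates straighten the affine scaling trajectories (*A-trajectories*) of a linear program. It follows that these, and Karmarkar's projective scaling trajectories (*P-trajectories*), lie on algebraic curves. This paper identifies the curves. The linear programs have full rank, a feasible set with interior points, and a nonzero objective function. They may be arbitrarily degenerate.

Suppose the linear program is *connected*, that is, it has no direct factor on which the objective function is constant. Then every rational first integral of the affine scaling vector field is a rational function of the Legendre transform coordinates. For almost every starting point, the A-trajectory is Zariski dense in the entire complex preimage of its line. We give exact combinatorial formulas for the degree and geometric genus of this curve, and show that no A-trajectory exceeds these values. There are corresponding formulas for almost every P-trajectory.

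For every full rank linear program, we give explicit polynomials that define the projective primal-dual central curve as a reduced scheme. This curve is irreducible when the feasible set is bounded and the objective function is generic.

Nondegeneracy does not imply irreducibility. For $m$ constraints in general position in dimension $n$, with $m>n\ge2$ coprime, the largest possible number of components of the central curve is exactly $\frac1m\binom mn$.

## 1. INTRODUCTION

The algorithms of Karmarkar [K] and Dikin [D] move through the feasible set of a linear program along the projective scaling and affine scaling vector fields, respectively. Bayer and Lagarias [BL1, BL2] studied the integral curves of these fields, the *P-trajectories* and *A-trajectories*. The main theorem of [BL2], Theorem 4.1 with its corollaries, states that the gradient of the logarithmic barrier function carries the affine scaling field to a constant field. This gradient, the *Legendre transform coordinate mapping*, is rational. Hence trajectories of both kinds lie on algebraic curves.

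The theorem does not say which curves these are. The preimage of a line may have many components, and a trajectory lies on only one of them. In [BL2, §11] it is suggested that the preimage is irreducible for nondegenerate problems. That section also asks for equations of the primal-dual central curve in projective space that have no extraneous components.

Later work has concentrated on the central trajectory. Dedieu, Malajovich and Shub [DMS] bounded its average curvature by counting solutions of polynomial systems. The work closest to ours is that of De Loera, Sturmfels and Vinzant [DSV]. For any constraint matrix, and a *generic right-hand side and objective function*, they found the degree, arithmetic genus and prime ideal of the primal central curve. This answered the question of [BL2] for the primal projection of the curve. They also studied the primal-dual curve in a product of projective spaces. Hoşten, Shankar and Torres [HST] treat the degree for generic semidefinite and quadratic programs.

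This paper removes the genericity of the data, and treats the whole family of trajectories. Our degree and genus formulas hold for every connected linear program; only the starting point is generic. This matters for P-trajectories, since Karmarkar's algorithm uses homogeneous constraints and a normalized objective function, and such data are not generic. Our equations for the primal-dual central curve need no genericity at all. When that curve is reducible, however, they define the union of its components and do not single one out.

Several ingredients are known. The reality argument in Lemma 3.1 is familiar from Varchenko [V]. Lemma 3.2 is a form of the limiting behavior found by Adler and Monteiro [AM]. That real fibers prevent real ramification is a simple case of a result of Kummer and Shamovich [KS]. For homogeneous constraints and a generic objective function, our genus formula corresponds, through the Riemann–Hurwitz formula, to the degree of the entropic discriminant of Sanyal, Sturmfels and Vinzant [SSV]. The polynomials in §7 are circuit polynomials of the type introduced by Proudfoot and Speyer [PS] and used in [DSV], here formed from a single primal-dual linear space. The argument of §7 is an algebraic counterpart of the analysis of the endpoint of the central path by McLinden [Mc] and Halická [Ha].

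## 2. SUMMARY OF RESULTS

We consider a linear program in $\mathbf R^n$, $n\ge2$, in inequality form:

$$
(2.1)\qquad \text{minimize }\langle c,x\rangle\quad\text{subject to}\quad u_j(x):=\langle a_j,x\rangle-b_j\ge0,\quad 1\le j\le m .
$$

We assume that $c\neq0$, that the $a_j$ are nonzero and span $\mathbf R^n$, and that the feasible set $P$ has interior points. Constraints may be redundant or repeated. Put $A=[a_1,\dots,a_m]$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbf C^n$.

On $X=\{x\in\mathbf C^n:\text{all }u_j(x)\ne0\}$ define

$$
\Phi(x)=\sum_j\frac{a_j}{u_j(x)},\qquad H(x)=\sum_j\frac{a_ja_j^T}{u_j(x)^2}.
$$

Then $-\Phi$ is the Legendre transform coordinate mapping, and $d\Phi=-H$. The affine scaling vector field is $-H^{-1}c$. By [BL2, Theorem 8.1], the A-trajectory through $x_0\in\operatorname{Int}(P)$ is the intersection of $\operatorname{Int}(P)$ with

$$
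C_w=\{x\in X:\ \Phi(x)=w+tc\text{ for some }t\in\mathbf C\},\qquad w=\Phi(x_0).
$$

The sets $C_w$ are the fibers of the map $\psi:X\to\mathbf C^n/\mathbf Cc$ induced by $\Phi$.

Call (2.1) *connected* if there is no decomposition $\mathbf R^n=V_1\oplus V_2$ with $V_2\neq0$, $c\in V_1$, and every $a_j\in V_1\cup V_2$. This says that the matroid of $a_1,\dots,a_m,c$ is connected. If such a decomposition exists, a linear change of variables makes $P$ a product, and every A-trajectory is constant in the second factor. So the study of A-trajectories reduces to the connected case.

A *region* is a connected component of $X\cap\mathbf R^n$. A *wall* is a hyperplane spanned by some of the $a_j$. *Generic* means outside a proper algebraic subset. We use three integers.

- $N$ is the number of regions on which a generic linear function is bounded below.
- $D$ is the same number for the arrangement induced on a generic level hyperplane of $\langle c,x\rangle$.
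- $\delta=\sum_R d(R)$. The sum is over the $N$ regions on which $\langle w+tc,x\rangle$ is bounded below for all large $t$, where $w$ is generic. Here $d(R)$ is the dimension of the face of $\overline R$ on which $\langle c,x\rangle$ is least.

If no $n+1$ of the hyperplanes $u_j=0$ meet, then $N$ is the number of vertices of the arrangement, and $D$ is the number of its lines on which $\langle c,x\rangle$ is nonconstant. If $c$ lies on no wall, then $\delta=0$.

§3 describes the real fibers of $\Phi$. §4 shows that, for a connected linear program, every rational first integral of the affine scaling field is a rational function of $\psi$. Consequently every rational map that makes this field constant factors through $\Phi$.

§5 proves the main theorem. For a connected linear program and a generic starting point, the A-trajectory is Zariski dense in $C_w$, which is a smooth irreducible curve of degree $D$ and geometric genus

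$$
(2.2)\qquad g=1+(n-1)N-D-\delta .
$$

For every starting point, $D$ and $g$ are upper bounds.

§6 applies this to generic P-trajectories. It also treats the central trajectory of a generic objective function on an arbitrary bounded polytope.

§7 gives equations for the projective primal-dual central curve for all data. §8 bounds its number of components for data in general position, and shows that the bound is attained when $m$ and $n$ are coprime.

## 3. REAL FIBERS OF THE LEGENDRE TRANSFORM MAPPING

Call $w\in\mathbf R^n$ *proper* on a region $R$ if $\langle w,x\rangle\to+\infty$ as $x\to\infty$ in $R$. Changing the sign of a pair $(a_j,b_j)$ does not change $\Phi$. So when a single region is under discussion, we may assume that all $u_j>0$ on it. Then $w$ is proper on $R$ exactly when $w=\sum\lambda_ja_j$ with all $\lambda_j>0$. For $w$ on no wall, this is equivalent to being bounded below on $R$.

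**Lemma 3.1.** *Let $w\in\mathbf R^n$. All solutions $x\in X$ of $\Phi(x)=w$ are real. There is one in each region on which $w$ is proper, and none in any other region. If $w$ lies on no wall, the number of solutions is $N=\deg\Phi$.*

*Proof.* For a solution $x$,

$$
0=\operatorname{Im}\langle\Phi(x),\operatorname{Im}x\rangle=-\sum_j\frac{(\operatorname{Im}u_j)^2}{|u_j|^2}.
$$

Since the $a_j$ span, $x$ is real. By [BL2, Theorem 3.1], $\Phi$ maps a region on which all $u_j>0$ bijectively onto $\{\sum\lambda_ja_j:\text{all }\lambda_j>0\}$. This gives the second assertion.

The matrix $H$ is positive definite at real points, so $\Phi$ is dominant. Off the walls, the number of regions on which $w$ is proper is locally constant. It equals $\deg\Phi$ for generic $w$, and hence everywhere off the walls. $\square$

We write $f\asymp f'$ if $f/f'$ stays between two positive constants.

**Lemma 3.2.** *Suppose that $w+tc$ is proper on $R$ for all $t\ge t_0$, and let $x(t)\in R$ solve $\Phi(x)=w+tc$. There is a set $J$ of indices, with $\{a_j:j\in J\}$ of rank $n-d(R)$, such that as $t\to+\infty$*

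$$
|u_j|\asymp 1/t\quad(j\in J),\qquad |u_j|\asymp1\quad(j\notin J).
$$

*Proof.* Assume that all $u_j>0$ on $R$. The function $\langle c,x\rangle$ is bounded below on $R$. The strict complementarity theorem [GT] gives a minimizer $x^*\in\overline R$ and a set $J$ such that $c=\sum_{j\in J}y_j^*a_j$ with all $y_j^*>0$, while $u_j^*=u_j(x^*)$ vanishes exactly for $j\in J$. The optimal face then has dimension $n-\operatorname{rank}\{a_j:j\in J\}$.

Write $w+t_0c=\sum\lambda_ja_j$ with all $\lambda_j>0$. Pairing $\Phi(x)=w+tc$ with $x-x^*$ gives

$$
\sum_{j\notin J}\frac{u_j^*}{u_j}+\sum_j\lambda_ju_j+(t-t_0)\sum_{j\in J}y_j^*u_j=m+\sum_j\lambda_ju_j^* .
$$

All terms on the left are nonnegative. Hence $x(t)$ is bounded, $u_j\asymp1$ for $j\notin J$, and $u_j=O(1/t)$ for $j\in J$.

Now fix $\hat x\in R$ and pair with $\hat x-x$. This gives $\sum_ju_j(\hat x)/u_j=O(t)$, which supplies the lower bound for $j\in J$. $\square$

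## 4. RATIONAL FIRST INTEGRALS OF THE AFFINE SCALING VECTOR FIELD

For $a\in\mathbf C^n$, let $\partial_a$ be the rational vector field $-H^{-1}a$, so that $\partial_a\Phi=a$. Thus $\partial_c$ is the affine scaling field. A *rational first integral* is a function $h\in\mathbf C(x)$ with $\partial_ch=0$.

**Theorem 4.1.** *If (2.1) is connected, its field of rational first integrals is $\mathbf C(\psi)$.*

*Proof.* At a generic point, $\partial_c$ spans the kernel of $d\psi$. So the first integrals are exactly the elements of $\mathbf C(x)$ that are algebraic over $\mathbf C(\psi)$. Let $h$ be one of them. After multiplying it by a polynomial in $\psi$, we may assume that $h$ is integral over $\mathbf C[\psi]$.

Let $I$ be a minimal set of indices such that $c$ lies in $V=\operatorname{span}\{a_j:j\in I\}$. We claim that

$$
(4.1)\qquad\text{there is a $k$ such that }\ \partial_a^{\,k+1}h=0\ \text{ for all }a\in V.
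$$

The $a_j$ with $j\in I$ are independent, and $c=\sum_{j\in I}\lambda_ja_j$ with all $\lambda_j\ne0$. After a translation, the flat $\{u_j=0,\ j\in I\}$ is $V^\perp$. Let $J\supseteq I$ index the constraints that vanish identically on this flat. Use single and double primes for components in $V$ and $V^\perp$, and in their complexifications.

Substitute $x=s\xi+x''$, with $\xi$ in the complexification of $V$. The equation $\Phi(x)=w+c/s$ becomes

$$
(4.2)\qquad
\sum_{j\in J}\frac{a_j}{\langle a_j,\xi\rangle}+s\sum_{j\notin J}\frac{a_j'}{u_j(x)}=c+\sigma,
\qquad
\sum_{j\notin J}\frac{a_j''}{u_j(x)}=w'',
$$

where $\sigma=sw'$. Treat $\sigma$ as an independent variable, and first put $s=0$, $\sigma=0$.

The first equation then has a real solution $\xi_0$. Indeed, consider the arrangement $\{\langle a_j,\xi\rangle=0:j\in J\}$ in $V$. The vector $c$ is proper on any of its regions inside the cone $\{\lambda_j\langle a_j,\xi\rangle>0,\ j\in I\}$, and Lemma 3.1 applies. For the second equation, take a real $x_0''\in V^\perp$ with $u_j(x_0'')\ne0$ for $j\notin J$, and let it define $w_0''$.

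At this solution the Jacobian of (4.2) with respect to $(\xi,x'')$ is block diagonal, with negative definite blocks. So $(\xi,x'')$ is a holomorphic function of $(s,\sigma,w'')$ near $(0,0,w_0'')$.

Restoring $\sigma=sw'$, we obtain a holomorphic map $Y(s,w)$ with

$$
\Phi(Y(s,w))=w+c/s\qquad(s\ne0).
$$

In its expansion in powers of $s$, the coefficient of $s^k$ is a polynomial in $w'$ of degree at most $k$, with coefficients holomorphic in $w''$. The same is then true of any polynomial in $Y$. For fixed $s\neq0$, the map $Y$ is a local biholomorphism.

Write $h=h_1/h_2$ with $h_1,h_2$ polynomials. Since $\partial Y/\partial s=-s^{-2}\partial_c$, the function $h\circ Y$ does not depend on $s$. Choose $k$ such that the coefficient of $s^k$ in $h_2\circ Y$ is not identically zero. Then $h\circ Y$ is the quotient of the coefficients of $s^k$ in $h_1\circ Y$ and $h_2\circ Y$. It is therefore rational in $w'$, with numerator of degree at most $k$.

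It also satisfies a monic equation whose coefficients are polynomials in $w$. Since polynomial rings are integrally closed, it is a polynomial in $w'$ of degree at most $k$. The derivative of $h\circ Y$ with respect to $w$ in the direction $a$ is $(\partial_ah)\circ Y$. So (4.1) holds on an open set, and hence identically.

In a connected matroid any two elements lie in a common circuit [O, Chapter 4]. Therefore every $a_j$ lies in one of the spaces $V$. Choose a basis among the $a_j$, and use $\Phi$ as a local coordinate system. By (4.1), some power of each partial derivative in this basis annihilates $h$. Thus $h$ is a polynomial in $\Phi$. Since $\partial_ch=0$, it is a polynomial in $\psi$. $\square$

**Corollary 4.1a.** *If (2.1) is connected, then for generic $w$ the set $C_w$ is a smooth irreducible curve along which $\psi$ is a submersion.*

*Proof.* By the theorem, $\mathbf C(\psi)$ is algebraically closed in $\mathbf C(x)$. For a dominant morphism of complex varieties, this implies that the general fiber is irreducible. The rest is generic smoothness. $\square$

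**Corollary 4.1b.** *If (2.1) is connected, every rational map $\Psi$ from $\mathbf C^n$ to $\mathbf C^k$ that carries the affine scaling field to a constant field is a rational function of $\Phi$.*

*Proof.* Put $\tau=\langle c,\Phi\rangle/\langle c,c\rangle$, so that $\partial_c\tau=1$. If $\partial_c\Psi$ is a constant vector $\kappa$, then the components of $\Psi-\tau\kappa$ are first integrals. $\square$

## 5. THE DEGREE AND GENUS OF A-TRAJECTORIES

The degree and genus of an affine curve will mean the degree of its projective closure and the genus of its smooth projective model.

**Theorem 5.1.** *Let (2.1) be connected.*

(i) *For generic $w\in\mathbf R^n$, the curve $C_w$ is smooth and irreducible, of degree $D$ and genus $g=1+(n-1)N-D-\delta$.*

(ii) *For generic $x_0\in\operatorname{Int}(P)$, the A-trajectory through $x_0$ is Zariski dense in $C_{\Phi(x_0)}$, and this curve is as in* (i).

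(iii) *The Zariski closure of every A-trajectory is an irreducible curve of degree at most $D$ and genus at most $g$.*

*Proof.* Take a real $w$ for which Corollary 4.1a holds, and such that

$(*)$ the line $w+\mathbf Cc$ meets no wall containing $c$, and no subspace of dimension at most $n-2$ spanned by some of the $a_j$.

These are generic conditions. Write $C=C_w$, and let $\overline C$ be its smooth projective model. The equation $\Phi(x)=w+tc$ defines a regular function $t$ on $C$. By Lemma 3.1 it has degree $N$.

The vector field $(\det H)\,\partial_c=-\operatorname{adj}(H)c$ is regular and tangent to $C$. Up to signs and a constant factor, its components are the maximal minors of $d\psi$. So it vanishes nowhere on $C$. The differential

$$
\omega=dt/\det H
$$

takes the value $1$ on this field. Hence $\omega$ has neither zeros nor poles on $C$. We compute its order at the points of $\overline C\setminus C$, using the Cauchy–Binet formula

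$$
(5.1)\qquad \det H=\sum_{|B|=n}\det(A_B)^2\prod_{j\in B}u_j^{-2}.
$$

At real points no cancellation occurs in this sum.

First we show that every point $p\in\overline C$ with $t(p)\in\mathbf R\cup\{\infty\}$ is real, and that $t$ is unramified there. Arbitrarily near $p$ there are points of $C$ at which $t$ is real. These points are real by Lemma 3.1, so $p$ is real. In a suitable real local coordinate $s$, the function $t-t(p)$, or $1/t$, equals $\pm s^e$. If $e\geq2$, it takes real values at nonreal $s$ arbitrarily near $0$, contrary to Lemma 3.1.

*Points with $t=\infty$.* There are $N$ of these, each with local coordinate $1/t$. Their real arcs $t\to+\infty$ correspond bijectively to the $N$ regions $R$ in the definition of $\delta$. By Lemma 3.2, $x$ is regular at these points. By the same lemma and (5.1), $\det H\asymp t^{2(n-d(R))}$. Since $dt$ has a double pole,

$$
(5.2)\qquad \operatorname{ord}\omega=2(n-d(R))-2 .
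$$

*Points $p\notin C$ with $t(p)$ finite.* We claim that every $1/u_j$ is regular at $p$. Otherwise let $k>0$ be the largest order of a pole of these functions. In a local coordinate $s$, let $\eta_j$ be the coefficient of $s^{-k}$ in $1/u_j$, and let $\zeta$ be the coefficient of $s^k$ in $x$. Since $\Phi$ is regular at $p$, we have $\sum\eta_ja_j=0$. Also $\langle a_j,\zeta\rangle=1/\eta_j$ whenever $\eta_j\ne0$. Therefore

$$
0=\Big\langle\sum_j\eta_ja_j,\ \zeta\Big\rangle=\#\{j:\eta_j\ne0\},
$$

which is absurd. This proves the claim.

Let $S$ be the set of $j$ for which $u_j$ is regular at $p$, and let $W=\operatorname{span}\{a_j:j\in S\}$. Since $p\notin C$, the vector $x$ has a pole at $p$, so $W\ne\mathbf R^n$. Moreover $w+t(p)c$ lies in the complexification of $W$. By $(*)$, $W$ is a wall that does not contain $c$. In particular $t(p)$ is real, and $s=t-t(p)$ is a real local coordinate.

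Let $\xi$ be a real normal vector to $W$. Then $x=\rho\,\xi+(\text{a regular vector})$, where $\rho$ has a pole. Hence $j\in S$ exactly when $a_j\in W$. Pairing $\Phi(x)=w+tc$ with $\xi$ gives

$$
\frac{m-|S|}{\rho}\,(1+o(1))=s\langle c,\xi\rangle .
$$

Thus $\rho$ has a simple pole, and so does $\langle c,x\rangle$. Every basis $B$ contains at least one index outside $S$, and some basis contains exactly one. By (5.1), $\det H\asymp s^2$ for real $s\to0$. Therefore

$$
(5.3)\qquad\operatorname{ord}\omega=-2 .
$$

The points just considered are the only poles of $x$, and each is simple. So their number equals both the degree of $C$ and the degree of the function $\langle c,x\rangle$ on $\overline C$.

To find this number, intersect $C$ with a generic real level hyperplane of $\langle c,x\rangle$. The restriction of $\psi$ to this hyperplane is the map $\Phi$ of the induced arrangement. By $(*)$, the class of $w$ modulo $c$ lies on no wall of that arrangement. Lemma 3.1 shows that the intersection has $D$ points. So the number is $D$.

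Adding (5.2) and (5.3), we obtain

$$
2g-2=2(n-1)N-2\delta-2D .
$$

The genus of the general fiber of $\psi$ is constant, so this also shows that $\delta$ does not depend on the generic $w$. This proves (i). Part (ii) follows because $\Phi$ is dominant and an arc in an irreducible curve is Zariski dense.

For (iii), note that an A-trajectory is a connected real-analytic arc along which $\psi$ is a submersion. Its closure $\Gamma$ is therefore an irreducible curve. At all but finitely many of its points, $\Gamma$ lies in $X$ and $\psi$ is a submersion.

Delete small discs around the exceptional points and the points at infinity in the smooth model of $\Gamma$. We obtain a compact surface with boundary that has the genus of $\Gamma$. We may arrange that it contains $\deg\Gamma$ transverse intersections with some hyperplane.

Since $\psi$ is a submersion along this compact surface, every nearby fiber contains a $C^1$-close embedded copy of it. Choosing a nearby fiber as in (i) gives both inequalities. $\square$

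For example, a triangle with a generic objective function has $N=D=3$ and $\delta=0$, so its generic A-trajectories lie on elliptic curves. If the objective function is constant on one side, then $N=3$, $D=2$ and $\delta=2$, and the curves are conics.

For the $n$-cube with all $c_i\ne0$, the degree is $n2^{n-1}$ and the genus is $1+(n-2)2^{n-1}$.

## 6. P-TRAJECTORIES AND CENTRAL TRAJECTORIES

A linear program in Karmarkar's canonical form has constraints $M\mathbf x=0$, $\mathbf x\ge0$, and one equation fixing the sum of the coordinates, with $(1,\dots,1)$ feasible. Its P-trajectories are the radial projections of the A-trajectories of the *homogeneous problem* obtained by dropping that equation; see [BL1] and [BL2, proof of Corollary 4.1d]. In coordinates on $\ker M$, the homogeneous problem has the form (2.1) with $b=0$.

**Theorem 6.1.** *Suppose that the homogeneous problem is connected, with invariants $n,N,D,\delta$. Let $\beta$ be the number of its regions on which $c$ is proper. Then the Zariski closure of the P-trajectory through a generic point has degree $D-\beta$ and genus $1+(n-1)N-D-\delta$.*

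*Proof.* We have $\Phi(\lambda x)=\Phi(x)/\lambda$. So the radial projection of an A-trajectory depends only on the ray through its starting point, and we may take $w$ as in the proof of Theorem 5.1.

If $x$ and $\lambda x$ both lie on $C_w$, then $(1-\lambda^{-1})w\in\mathbf Cc$, so $\lambda=1$. Hence the projection $C_w\to\mathbf P^{n-1}$ is birational onto its image, which has the same genus.

The degree of the image is $D$ minus the sum of the orders of vanishing of the vector $x$ on $\overline C$. By the proof of Theorem 5.1, $x$ can vanish only where $t=\infty$. By Lemma 3.2, it vanishes at the point belonging to $R$ exactly when $d(R)=0$, and the zero is then simple. For a cone $R$, the condition $d(R)=0$ says that $c$ is proper on $R$. $\square$

If the homogeneous problem is not connected, an A-trajectory lies in an affine subspace that misses the origin. Radial projection embeds this subspace projectively, so the degree and genus are those of the A-trajectory.

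The *central trajectory* is the set of $x\in\operatorname{Int}(P)$ with $\Phi(x)\in\mathbf Rc$. It corresponds to the special value $w=0$, so Theorem 5.1(i) does not apply directly. Homogenization turns the objective function into the free parameter.

**Theorem 6.2.** *Let $P$ be bounded, with $A$ and $b$ otherwise arbitrary. For generic $c$ the curve*

$$
(6.1)\qquad\{(x,t)\in X\times\mathbf C^*:\ \Phi(x)=tc\}
$$

*is irreducible. Its genus is $1+(n-1)N-\sum_Rr(R)$. Here $R$ runs over the $N$ regions on which $c$ is proper, and $r(R)$ is the dimension of the recession cone of $\overline R$.*

*Proof.* Consider the problem in $\mathbf R^{n+1}$ with constraints $\langle a_j,x\rangle-b_jz\ge0$ and objective function $z$. Its normals are $\hat a_j=(a_j,-b_j)$.

Since $P$ is bounded, $\sum\lambda_ja_j=0$ for some $\lambda_j>0$. Evaluating at an interior point of $P$ shows that $\sum\lambda_j\hat a_j$ is a positive multiple of the objective vector $(0,1)$. So the $\hat a_j$ span $\mathbf R^{n+1}$.

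The new problem is connected. Otherwise the terms $\lambda_j\hat a_j$ lying in $V_2$ would form a nonempty sum equal to zero, although each is positive at an interior feasible point.

Apply Theorem 5.1(i) with $w=(c,0)$. Where $z\ne0$, the resulting curve has the equation $\Phi(x/z)=zc$. This part of it is isomorphic to (6.1), which is therefore irreducible.

The level hyperplanes of $z$ carry scaled copies of the original arrangement, so the invariant $D$ of the new problem is $N$. The genus is thus

$$
1-N+\sum_{\hat R}\big(n-d(\hat R)\big),
$$

summed over the regions $\hat R$ on which $\langle c,x\rangle+tz$ is proper for large $t$.

These are the cones over the regions $R$ on which $c$ is proper and $r(R)<n$. For such a cone, $d(\hat R)=r(R)$. Regions with $r(R)=n$ may be included in the sum, since they contribute zero. $\square$

## 7. EQUATIONS FOR THE PRIMAL-DUAL CENTRAL CURVE

In this section $A$ is any real matrix of rank $n$, and $b,c$ are any real vectors. The primal-dual system of [BL2, Theorem 11.1] is

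$$
(7.1)\qquad u=A^Tx-b,\qquad Ay=c,\qquad u_jy_j=\mu\quad(1\le j\le m).
$$

Its solutions with $\mu\ne0$ form a set isomorphic to (6.1), with $t=1/\mu$. We call the closure of this set in $\mathbf P^{n+2m+1}$ the *primal-dual central curve*.

Let $z$ be the homogenizing variable. Let $E$ be the complex vector space of all $(x,u,y,\mu,z)$ that satisfy

$$
(7.2)\qquad u=A^Tx-bz,\qquad Ay=cz,\qquad m\mu=\langle c,x\rangle-\langle b,y\rangle .
$$

The last equation follows from (7.1) when $z=1$. We have $\dim E=m+1$. Put

$$
(7.3)\qquad q_j=u_jy_j-\mu z .
$$

Then (7.2) gives $\sum_jq_j=0$ identically on $E$.

A vector $e\in E$ is determined by its $2m+2$ coordinates $e_{u_j},e_{y_j},e_\mu,e_z$. Its *support* is the set of these coordinates that are nonzero. Call $e$ *elementary* if it is real, nonzero, and has minimal support. There are finitely many elementary vectors up to scaling. For any set $S$ of coordinates, the subspace $E_S$ of vectors supported in $S$ is spanned by elementary vectors.

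For $e\in E$, define the rational function

$$
r_e=\sum_j\Big(\frac{e_{u_j}}{u_j}+\frac{e_{y_j}}{y_j}\Big)-m\Big(\frac{e_\mu}{\mu}+\frac{e_z}{z}\Big).
$$

Let $G_e$ be the homogeneous polynomial obtained by multiplying $r_e$ by the product of the variables in the support of $e$.

**Theorem 7.1.** *Let $Z\subset\mathbf P^{n+2m+1}$ be the subscheme defined by the linear equations (7.2), the quadrics $q_j$, and the polynomials $G_e$ for elementary $e$. Then $Z$ is reduced and equals the primal-dual central curve. It is empty or has pure dimension one.*

*At each point of $Z$ with $\mu z=0$, exactly one of $\mu,z$ vanishes, and exactly one member of each pair $u_j,y_j$ vanishes. Each such point is real and smooth, and the vanishing member of $\mu,z$ is a local parameter there.*

*Proof.* We work in $\mathbf P(E)=\mathbf P^m$. Polarizing the identity $\sum q_j=0$ gives

$$
\sum_j(e_{u_j}y_j+e_{y_j}u_j)=m(e_\mu z+e_z\mu).
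$$

Equivalently,

$$
(7.4)\qquad \sum_j\Big(\frac{e_{u_j}}{u_j}+\frac{e_{y_j}}{y_j}\Big)q_j=-\mu z\,r_e .
$$

Hence, where $\mu z\ne0$, the scheme $Z$ is defined by $q_1,\dots,q_{m-1}$ alone. Its points there are the solutions of (7.1) with $\mu\ne0$.

Now let $p\in Z$ have $\mu z=0$, and let $S$ be its support. For every $e\in E_S$, the function $r_e$ is regular at $p$ and lies in the local ideal of $Z$. This holds for elementary $e$ by definition, and in general by linearity.

Since $u_jy_j=0$ at $p$, the set $S$ contains at most one member of each pair $u_j,y_j$. The equation $r_p(p)=0$ says that the number of variables $u_j,y_j$ in $S$ is $m$ times the number of variables $\mu,z$ in $S$. As $S$ is nonempty, it contains exactly one member of each of the $m+1$ pairs.

Denote these members by $v_0,v_1,\dots,v_m$, with $v_0\in\{\mu,z\}$, and their partners by $v_0',\dots,v_m'$. Work in the chart $v_0=1$, where $q_j=v_jv_j'-v_0'$.

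The conjugate vector $\bar p$ lies in $E_S$. The equation $r_{\bar p}(p)=0$ reads

$$
\sum_{j=1}^m\overline{v_j(p)}\big/v_j(p)=m .
$$

Each term has modulus one, so each term equals one. Thus $p$ is real.

Let $E_S^0=\{e\in E_S:e_{v_0}=0\}$, and let $k$ be its dimension. For $e\in E_S^0$ write $e_j=e_{v_j}$, so that $r_e=\sum_{j=1}^m e_j/v_j$. Let $Z'\supseteq Z$ be the germ at $p$ defined by the $q_j$ and by the $r_e$ with $e\in E_S^0$. By (7.4),

$$
(7.5)\qquad\sum_jq_j=0,\qquad\sum_j\frac{e_j}{v_j}\,q_j=-v_0'\,r_e .
$$

Let $e$ run through a basis of $E_S^0$. The $k$ coefficient rows $(e_j/v_j(p))_j$ are independent, and each has sum $r_e(p)=0$. So they remain independent when the row $(1,\dots,1)$ is added. Therefore (7.5) expresses $k+1$ of the $q_j$, near $p$, in terms of the other $q_j$ and the $r_e$. The germ $Z'$ is thus defined by $(m-k-1)+k=m-1$ equations, and has dimension at least one.

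Let $\eta\in E$, with $\eta_{v_0}=0$, be a tangent vector to $Z'$ at $p$, and suppose that $\eta_{v_0'}=0$. The equations $dq_j(\eta)=0$ give $\eta_{v_j'}=0$ for all $j$. Hence $\eta$ and $\bar\eta$ lie in $E_S^0$. Then

$$
0=dr_{\bar\eta}(\eta)=-\sum_{j=1}^m\frac{|\eta_{v_j}|^2}{v_j(p)^2}.
$$

Since $p$ is real, $\eta=0$. So $dv_0'$ is injective on the tangent space. It follows that $Z'$ is a smooth curve with local parameter $v_0'$.

Near $p$, all other points of $Z'$ have $\mu z\neq0$, so every $G_e$ vanishes at them by (7.4). Since $Z'$ is a smooth curve, every $G_e$ vanishes on $Z'$. Thus $Z=Z'$ near $p$.

We have shown that $Z$ is everywhere locally defined by $m-1$ equations in $\mathbf P^m$. Each irreducible component therefore has positive dimension, and so meets the hyperplane $\mu=0$. At such a point $Z$ is a smooth curve that is not contained in $\mu z=0$.

Hence every component is a generically reduced curve that meets $\mu z\ne0$. Finally, $Z$ is a local complete intersection, so it has no embedded points. It is therefore reduced. $\square$

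**Corollary 7.1a.** *Setting $z=1$ in the polynomials of Theorem 7.1 gives generators of the ideal of all polynomials that vanish on the solutions of (7.1) with $\mu\neq0$. If $P$ is bounded with nonempty interior and $c$ is generic, this ideal is prime. In that case $Z$ is exactly the irreducible projective curve containing the primal-dual central trajectory.*

*Proof.* Combine Theorems 7.1 and 6.2. $\square$

## 8. REDUCIBLE CENTRAL CURVES

Say that (2.1) is in *general position* if any $n$ of the vectors $a_1,\dots,a_m,c$ are independent, and no $n+1$ of the hyperplanes $u_j=0$ meet. Such a problem is primal and dual nondegenerate.

**Theorem 8.1.** *Let $m>n\ge2$.*

(i) *For a linear program in general position, $Z$ has at most $\frac{\gcd(m,n)}m\binom mn$ irreducible components.*

(ii) *There is a linear program in general position, with $P$ bounded, for which $Z$ has exactly one component for each translation class of $n$-element subsets of $\mathbf Z/m\mathbf Z$. All these components are rational.*

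*In particular, if $m$ and $n$ are coprime, the largest number of components in general position is $\frac1m\binom mn$.*

*Proof.* (i) We use the description of the points with $\mu z=0$ in Theorem 7.1.

Suppose $\mu=0$, and normalize $z=1$. By general position, $u$ has at most $n$ zero entries, and $y$ has at least $n$ nonzero entries. So $u$ vanishes on an $n$-element set $B$, which determines the point. Call this point $p_B$. For $j\in B$, the function $u_j=\mu/y_j$ has a simple zero at $p_B$.

Suppose $z=0$. A nonzero $u=A^Tx$ has at most $n-1$ zero entries, while a nonzero $y\in\ker A$ has at least $n+1$ nonzero entries. So one of $u,y$ is zero, and the other has no zero entry. In either case $u_i/u_j=y_j/y_i$ has neither a zero nor a pole at this point.

Let $\Gamma$ be a component of $Z$, and put $\mathcal B=\{B:p_B\in\Gamma\}$. This set is nonempty. The zeros and poles of $u_i/u_j$ on $\Gamma$ lie among the $p_B$, and their orders sum to zero. Hence every index belongs to the same number $\ell$ of members of $\mathcal B$.

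It follows that $n|\mathcal B|=m\ell$, so $|\mathcal B|\ge m/\gcd(m,n)$. Each $p_B$ is a smooth point and lies on only one component. There are at most $\binom mn$ such points, which proves (i).

(ii) Let $\mathcal T_k$ be the space of real forms of degree $k$ in $\cos\theta$ and $\sin\theta$, regarded as functions of $\theta$. It has dimension $k+1$ and contains $\mathcal T_{k-2}$. A nonzero element has at most $k$ zeros modulo $\pi$.

Put $\theta_j=\pi j/m$ for $0\le j<m$. The frequencies occurring in $\mathcal T_{m-2}$ have the parity of $m$ and absolute value less than $m$. Summing geometric series gives

$$
(8.1)\qquad\sum_j(-1)^jF(\theta_j)=0\qquad(F\in\mathcal T_{m-2}).
$$

For $S\subseteq\{0,\dots,m-1\}$ put

$$
f_{S,s}(\theta)=\prod_{k\in S}\sin(\theta-s-\theta_k).
$$

If $|S|=n$, then $f_{S,0}\notin\mathcal T_{n-2}$, because it has $n$ zeros. So we can choose linear functionals $L,L'$ on $\mathcal T_n$, with common kernel $\mathcal T_{n-2}$, such that $L(f_{S,0})\ne0$ for all $n$-element sets $S$.

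Our linear program lives on the $n$-dimensional affine space $\{f\in\mathcal T_n:L(f)=1\}$. Its constraint functions are $u_j(f)=\pm f(\theta_j)$, and its objective function is $L'$.

It is in general position, for the following three reasons. No nonzero $f\in\mathcal T_n$ vanishes at $n+1$ of the $\theta_j$. No nonzero $f\in\ker L$ vanishes at $n$ of them. No nonzero $f\in\mathcal T_{n-2}$ vanishes at $n-1$ of them.

Any $n+1$ of the hyperplanes bound a simplex, so some region is bounded. Choose the signs so that this region is $\operatorname{Int}(P)$.

The condition $\Phi(f)\in\mathbf Cc$ says that

$$
(8.2)\qquad\sum_j\frac{h(\theta_j)}{f(\theta_j)}=0\qquad\text{for all }h\in\mathcal T_{n-2}.
$$

Let $|S|=n$, let $f=f_{S,s}$, and let $f^*=f_{S^c,s}$. Then $ff^*=\kappa\sin m(\theta-s)$ for a constant $\kappa\ne0$. For $\sin ms\ne0$ it follows that

$$
\frac1{f(\theta_j)}=-\frac{(-1)^jf^*(\theta_j)}{\kappa\sin ms}.
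$$

Since $hf^*\in\mathcal T_{m-2}$, equation (8.1) gives (8.2).

Thus $x(s)=f_{S,s}/L(f_{S,s})$, which is a rational function of $\tan s$, satisfies $\Phi(x(s))=t(s)c$ for some $t(s)$.

As $s\to\theta_i$, the point $x(s)$ tends to the simple vertex with index set $B=S+i$ modulo $m$. The normals at this vertex are independent, so $|t(s)|\to\infty$. Therefore $x(s)$ lifts to a rational component $Z_S$ of $Z$, with $\mu=1/t$. This component contains $p_{S+i}$ for every $i$.

Every component of $Z$ contains some $p_B$, and only one component passes through that point. So the $Z_S$ are all the components. The zero set of $f_{S,s}$ determines $S$ up to translation modulo $m$. Hence $Z_S=Z_{S'}$ exactly when $S'$ is a translate of $S$.

When $m$ and $n$ are coprime, every translation class has $m$ members. The last assertion follows. $\square$

For $2\le n\le m-2$ there are at least two translation classes. So the irreducibility suggested in [BL2, §11] fails in every dimension $n\ge2$, even after the components inside the constraint hyperplanes are discarded. For $n=2$ the example is projectively a regular polygon, and the splitting is the classical one associated with Poncelet's porism.

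Three questions remain. Do the polynomials of Theorem 7.1 generate the homogeneous ideal of $Z$ without saturation? Are there comparably explicit equations for a single component when $Z$ is reducible? Does the example of Theorem 8.1 have the largest number of components when $m$ and $n$ are not coprime?
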